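\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\renewcommand{\hat}{\widehat}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\kp}{k_{\rm PCA}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\begin{center}
{\bf\Large Supervised Manifold Learning for Functional Data\\[2pt]
Attains Minimax Rates under a Diverging Label Penalty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Functional supervised manifold learning (FSML) embeds curves through label-penalized geodesic distances and classifies them in the embedding. Tan and Zang proved that its $k$-NN version is asymptotically optimal when the penalty vanishes and the $d$-dimensional manifold is isometric to a Euclidean domain. Their bound involves an unspecified sample size and is at best of order $n^{-(1+\gamma)/(d+2)}$, where $\gamma$ is the margin exponent. We show that the method does better when the penalty diverges. For $\beta$-smooth class probabilities and curves recovered with error $\delta$, its excess risk is at most a constant times $(n^{-\beta/(2\beta+d)}+\delta)^{1+\gamma}$. This holds for the original local linear interpolator when $1\le\beta\le2$, and for a local polynomial one when $\beta>2$. The manifold may be curved, the geodesic estimates may be arbitrary, there may be several classes, and $k$ may be as small as one. We also give an explicit rate for a vanishing penalty. Lower bounds show that the faster rate is unattainable without the penalty, that every fixed positive penalty can be inconsistent, and that our growth condition on the penalty is sharp for $d=\gamma=1$.
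\end{abstract}

\section{Introduction}
Random curves are infinite-dimensional, but their variation is often driven by a few nonlinear factors such as time warping. This has led to models in which the curves lie on an unknown manifold of low dimension $d$ \citep{Chen2012,Lin2021}. For classification, \citet{Tan2025} introduced functional supervised manifold learning (FSML), a supervised variant of Isomap \citep{Tenenbaum2000,Geng2005}. It enlarges the estimated geodesic distances between classes according to a penalty $\xi$ and applies multidimensional scaling (MDS). The embedding is extended to new curves by local linear regression and passed to a multivariate classifier.

The main theorem of \citet{Tan2025} concerns two classes and the $k$-NN rule. It bounds the excess risk by $Ct^{(1+\gamma)/d}$ once $n\gtrsim\max\{N_t,t^{-(d+2)/d}\}$. The number $N_t$ is not specified, so no rate in $n$ follows; in the most favourable case the rate would be $n^{-(1+\gamma)/(d+2)}$, as in \citet{Gadat2016}. The theorem assumes a global isometric chart, an identifiability inequality for that chart (their Assumption~1), a vanishing MDS distortion, a bound on the number of vertices of graph geodesics, and $\xi\to0$. The label penalty thus enters only as an error term, although their simulations favour large penalties.

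In this article, we analyze the opposite regime. Our main result, Theorem~\ref{th1} with Corollary~\ref{co1}, states that for all sufficiently large $\xi$ the excess risk of FSML is at most
\begin{align}\label{eq_main}
C\big(n^{-\beta/(2\beta+d)}+\delta\big)^{1+\gamma},
\end{align}
where $\beta\ge1$ is the smoothness of the class probabilities and $\delta$ is the error in recovering a curve. None of the five assumptions above is used. For $\beta=2$ and densely observed curves, the rate improves from at best $n^{-(1+\gamma)/(d+2)}$ to $n^{-2(1+\gamma)/(d+4)}$ through a change of tuning alone. Theorem~\ref{th2} returns to a small penalty and gives a bound free of $N_t$ and of the assumptions on identifiability and MDS distortion. Theorem~\ref{th3} shows that the gain in \eqref{eq_main} is due to the penalty, and that the dependence of our bound on $\xi$ cannot be improved in general.

Other theory for supervised embeddings has different targets. \citet{Vural2018} bound the misclassification probability through the class separation and the regularity of the interpolator, and \citet{Luo2026} shows that a supervised Laplacian embedding recovers a sufficient reduction. \citet{Tan2026a} and \citet{Tan2026b} treat semi-supervised classifiers based on the Fermat distance, with the risk restricted to clusters. We know of no earlier result that determines how the label penalty affects the rate of the excess risk.

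Several of our tools have precedents. The exponent in \eqref{eq_main}, its optimality in $\bR^d$, and the passage from regression error to excess risk are due to \citet{Audibert2007}. Local regression on unknown manifolds was developed by \citet{Bickel2007}, \citet{Cheng2013} and, for contaminated curves, \citet{Lin2021}. Perturbation bounds for MDS appear in \citet{Sibson1979}, \citet{Arias2020} and \citet{Little2019}. Regressing class codes on a covariate and choosing the nearest code is the idea of flexible discriminant analysis \citep{Hastie1994}. We show that FSML does this implicitly, up to an error of order $1/\xi$.

Section~\ref{sc_model} gives the model and the idea of the analysis, and Section~\ref{sc_est} specifies the classifier. The results are stated in Section~\ref{sc_theo} and discussed in Section~\ref{sc_dis}. The Appendix contains all proofs.

\section{Functional Supervised Manifold Learning}\label{sc_model}
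\subsection{Model and Two Examples}
Let $(X_i,\hat X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,\hat X,Y)$. The curve $X$ has support $\cS$ in an unknown $d$-dimensional manifold $\cM\subset L^2(\mathcal T)$ with geodesic distance $d_\cM$. We observe the label $Y\in\{0,\ldots,M-1\}$, $M\ge2$, and a reconstruction $\hat X$ of $X$, typically obtained by smoothing noisy measurements. We write $\|\cdot\|$ for the $L^2$ norm and for operator norms, and $|\cdot|$ for the Euclidean norm.

Put $\eta_y(x)=P(Y=y\mid X=x)$, and $\eta=\eta_1$ when $M=2$. Let $\mathcal R(H)=P\{H(X)\ne Y\}$ and let $H^*$ be the Bayes classifier. The excess risk of a trained classifier is $\cE(\hat H)=\bE\,\mathcal R(\hat H)-\mathcal R(H^*)$. As in the theorem of \citet{Tan2025}, the new curve is fully observed; Remark~\ref{rem_noisy} removes this restriction.

The lower bounds use two binary models. In both, $\hat X=X=\sum_{j\le d}t_j\phi_j$ for orthonormal $\phi_j$ and a random $t\in[-1,1]^d$, and the geodesic distances are known exactly. We identify $X$ with $t$.

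\begin{exa}\label{exa1}
The density of $t$ is proportional to $1+2\cdot\one\{t_1<0\}$, and $\eta(t)=1/2+t_1/4$.
\end{exa}

\begin{exa}\label{exa2}
Here $d=1$ and $t$ is uniform. The function $\eta$ is infinitely differentiable with values in $[1/4,3/4]$. The function $\eta-1/2$ is odd, has simple zeros at $0$ and $\pm1/2$ and no other zeros, and is affine near $\pm1/2$. Moreover $c_*=\bE[t\{2\eta(t)-1\}]>0$. Such an $\eta$ is obtained by modifying $1/2+t(t^2-1/4)/4$ slightly near $\pm1/2$.
\end{exa}

\subsection{Main Idea}
Given estimates $\hat d_{ij}$ of $d_\cM(X_i,X_j)$, the proximity of \citet{Tan2025} is
\[
D_{ij}=\hat d_{ij}+\frac{\xi\,\one\{Y_i\ne Y_j\}}{\hat d_{ij}+\sqrt\xi},
\]
with $D_{ij}=\hat d_{ij}$ if $\xi=0$. For $\xi>0$, squaring gives
\begin{align}\label{eq_id}
D_{ij}^2=\xi\,\one\{Y_i\ne Y_j\}+\hat d_{ij}^{\,2}
+\one\{Y_i\ne Y_j\}\Big(\frac{\sqrt\xi\,\hat d_{ij}}{\sqrt\xi+\hat d_{ij}}\Big)^2 ,
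\end{align}
and the last term is at most $\min(\xi,\hat d_{ij}^{\,2})$. For small $\xi$, \eqref{eq_id} is a perturbation of the squared geodesic distances. For large $\xi$, it is a perturbation of the squared distances between the vertices of a regular simplex, one vertex per class. In that case the interpolator sends a new curve close to the point whose barycentric coordinates estimate the $\eta_y(x)$. The label noise is then averaged by the interpolator instead of the $k$-NN vote, and the interpolator can exploit higher smoothness.

\section{Estimation}\label{sc_est}
\subsection{Embedding}
Unless stated otherwise, $(\hat d_{ij})$ is any nonzero, nonnegative, symmetric matrix with zero diagonal computed from the data. Let $Q=I-\mathbf 1\mathbf 1^\top/n$. Let $\lambda_1\ge\cdots\ge\lambda_n$ and $v_1,\ldots,v_n$ be the eigenvalues and orthonormal eigenvectors of $B=-\frac12Q(D_{ij}^2)Q$. Classical MDS in dimension $q$ returns $Z_1,\ldots,Z_n\in\bR^q$ with $Z_{il}=\max(\lambda_l,0)^{1/2}v_{li}$. \citet{Tan2025} take $q=d$.

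\subsection{Interpolation and Classification}
Fix a curve $x$, and let $\hat\Gamma$ be the empirical covariance operator of the $\kp$ curves $\hat X_i$ nearest to $x$. Let $\Phi:\bR^d\to L^2(\mathcal T)$ be the isometry formed by its $d$ leading eigenfunctions, and put $\chi_i=\Phi^*(\hat X_i-x)$. Let $b(u)$ be the vector of monomials in $u\in\bR^d$ of degree at most $\ell$, with first entry $1$. With $K_i=K(\|\hat X_i-x\|/h)$ for a kernel $K$, define
\begin{align}\label{eq_w}
w_i(x)=b(0)^\top\Big\{\sum_jK_j\,b(\chi_j/h)b(\chi_j/h)^\top\Big\}^{-1}K_i\,b(\chi_i/h),
\end{align}
and set $w_i(x)=1/n$ if the matrix is singular. The interpolator is $\hat\mu(x)=\sum_iw_i(x)Z_i$. The classifier $\hat H(x)$ returns the most frequent label among the $k$ points $Z_i$ nearest to $\hat\mu(x)$. Ties go to the smaller index or label. For $\ell=1$, this is the classifier of \citet{Tan2025}.

\subsection{Tuning Parameters}
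For smoothness $\beta\ge1$, we put $\bar\beta=\max(\beta,2)$ and take $\ell=\lceil\bar\beta\rceil-1$, so that $\ell=1$ when $\beta\le2$. The penalty is measured against the observable quantities
\[
\Delta=\max_{i,j}\hat d_{ij},\qquad
\omega=1+\sum_{M\le l\le q,\ \lambda_l>0}\min\Big(\frac{\lambda_l}{\Delta^2},\frac{n\Delta^2}{\lambda_l}\Big).
\]
We have $\omega=1$ if $q=M-1$, and $\omega\le1+qn\Delta^2/\lambda_q$ if $\lambda_q>0$. In every case $\omega\le q\sqrt n$.

\section{Theoretical Properties}\label{sc_theo}
Fix $\beta\ge1$, $\gamma\ge0$, $L\ge1$ and $r_0\in(0,1]$. Put $m=\gamma+2$ and fix $p>d+m$. For $s\ge1$, let $\Sigma(s)$ be the class of maps on $\{u\in\bR^d:|u|\le r_0\}$ whose derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, the last being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

\begin{itemize}[wide]
\item[(A1)] For each $x\in\cS$, there are a linear isometry $E_x:\bR^d\to L^2(\mathcal T)$ and a map $N_x\in\Sigma(\bar\beta)$ with values orthogonal to the range of $E_x$, $N_x(0)=0$ and $DN_x(0)=0$. Every $x'\in\cS$ with $\|x'-x\|\le r_0$ satisfies $x'=x+E_xu+N_x(u)$ for $u=E_x^*(x'-x)$.
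\item[(A2)] For each $x\in\cS$, the measure $P\{E_x^*(X-x)\in\cdot\,,\ \|X-x\|\le r_0\}$ has a density bounded by $L$, and $P(\|X-x\|\le r)\ge r^d/L$ for $r\le r_0$.
\end{itemize}
Call $f:\cS\to\bR$ \emph{$s$-smooth} if for each $x\in\cS$ there is $g\in\Sigma(s)$ with $f(x')=g\{E_x^*(x'-x)\}$ for all $x'\in\cS$ within $r_0$ of $x$. Such an $f$ is bounded and Lipschitz on $\cS$.
\begin{itemize}[wide]
\item[(A3)] Each $\eta_y$ is $\beta$-smooth, and $P(Y=y)\ge1/L$.
\item[(A4)] Let ${\rm gap}(x)$ be the smallest positive value of $\max_{y'}\eta_{y'}(x)-\eta_y(x)$ over $y$, or $\infty$ if there is none. Then $P\{{\rm gap}(X)\le t\}\le Lt^\gamma$ for all $t>0$.
\item[(A5)] $Y$ and $\hat X$ are independent given $X$, and $\bE(\|\hat X-X\|^p\mid X)\le\delta^p$.
\item[(A6)] $L^{-1}\one\{t\le1/2\}\le K(t)\le L\,\one\{t\le1\}$ for $t\ge0$.
\end{itemize}

Conditions (A1) and (A2) hold on any compact smooth submanifold with a density bounded away from zero and infinity. For $M=2$, (A4) is the usual margin condition. For (A5), suppose that the curves lie in a bounded H\"older ball of order $\nu\le2$ and are measured at $J$ random points. If the design density is bounded away from zero and infinity and the independent errors have all moments, the ridged local linear smoother gives $\delta\asymp J^{-\nu/(2\nu+1)}$ \citep[Proposition~1 of the arXiv version]{Lin2021}. Examples~\ref{exa1} and~\ref{exa2} satisfy (A1)--(A5) with $\gamma=1$, $\delta=0$ and any $\beta$. The regularity conditions of \citet{Tan2025} are in a supplement to which we did not have access, so our comparisons refer to their main text.

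Below, $c$ and $C$ are positive constants that depend only on $d,M,\beta,\gamma,p,L$ and $r_0$. Put $\rho=(\kp/n)^{1/d}$. A deterministic pair $(h,\kp)$ is \emph{admissible} if
\[
h,\rho\in[\delta/c_0,\,c_0]\quad\text{and}\quad\min(nh^d,\kp)\ge1/c_0,
\]
where $c_0$ is a sufficiently small constant of the same kind.

The first proposition describes the embedding under a large penalty. It is deterministic and makes no reference to a manifold. Let $\mathcal C_y$ be the convex hull of $\{Z_i:Y_i=y\}$.

\begin{prop}\label{prop1}
Suppose that each class has at least $\pi n$ members for some $\pi>0$, that $M-1\le q\le n$, and that $\xi\ge4\Delta^2/\pi$. Let $\sum_iw_i=1$ and $\sum_i|w_i|\le A$. Put $z=\sum_iw_iZ_i$ and $\hat\eta_y=\sum_iw_i\one\{Y_i=y\}$. Then, for all $a\in\mathcal C_y$ and $a'\in\mathcal C_{y'}$,
\[
\Big|\,|z-a|^2-|z-a'|^2-\xi(\hat\eta_{y'}-\hat\eta_y)\Big|\le C_\pi A^2\omega\Delta^2,
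\]
where $C_\pi$ depends only on $\pi$.
\end{prop}

Distances in the embedding therefore rank the classes as the $\hat\eta_y$ do, up to an error of order $\omega\Delta^2/\xi$. The second proposition controls the interpolation weights.

\begin{prop}\label{prop2}
Assume (A1), (A2), (A5) and (A6), and let $(h,\kp)$ be admissible. For each $x\in\cS$, there is an event $\Omega_x$, determined by $(X_i,\hat X_i)_{i\le n}$, with
$P(\Omega_x^c)\le C(e^{-cnh^d}+e^{-c\kp})\le1/200$.
On $\Omega_x$, both $\Phi^*E_x$ and the matrix in \eqref{eq_w} are invertible, and
\[
\sum_iw_i(x)=1,\qquad\sum_i|w_i(x)|\le C,\qquad\sum_iw_i(x)^2\le\frac{C}{nh^d}.
\]
Moreover, for every $s$-smooth $f$ with $s\in\{\beta,2\}$,
\[
\bE\Big\{\Big|\sum_iw_i(x)f(X_i)-f(x)\Big|^m\one_{\Omega_x}\Big\}\le C(h^s+\delta)^m .
\]
\end{prop}

In Proposition~2 of \citet{Tan2025}, which builds on \citet{Lin2021}, the reconstruction error is multiplied by at least $h^{-1}$ in the interior and $h^{-2}$ near the boundary. Here it carries no negative power of $h$. We can now state the main result.

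\begin{theo}\label{th1}
Assume (A1)--(A6), let $(h,\kp)$ be admissible, and let $M-1\le q\le n$. Let $\kappa>0$ be a number. Let $\xi$ and $k$, which may depend on the data in any way, satisfy $\xi\ge\kappa\omega\Delta^2$ and $1\le k\le n/(2L)$. Then, whatever the estimates $\hat d_{ij}$ are,
\begin{align}\label{eq_th1}
\cE(\hat H)\le C\Big(h^\beta+\frac1{\sqrt{nh^d}}+\delta+\frac1\kappa\Big)^{1+\gamma}+Ce^{-c\kp}.
\end{align}
The same bound holds if the $k$-NN rule is replaced by the nearest centroid rule or, for $M=2$, by the hard-margin linear support vector machine.
\end{theo}

\begin{coro}\label{co1}
Assume (A1)--(A6) with $n\ge C$ and $\delta\le c$. Take $h=\max\{n^{-1/(2\beta+d)},\delta/c_0\}$ and an admissible $\kp\ge C\log n$, for instance $\lfloor c_0^dn\rfloor$. Take $q$ and $k$ as in Theorem~\ref{th1}. If $\xi\ge n^{\beta/(2\beta+d)}\omega\Delta^2$, and in particular if $\xi\ge qn\Delta^2$, then
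\[
\cE(\hat H)\le C\big(n^{-\beta/(2\beta+d)}+\delta\big)^{1+\gamma}.
\]
\end{coro}

For $0<\beta\gamma\le d$, Theorem~3.5 of \citet{Audibert2007} states that every classifier has worst-case excess risk at least $cn^{-\beta(1+\gamma)/(2\beta+d)}$ over binary problems on $\bR^d$ with $\beta$-H\"older $\eta$, margin exponent $\gamma$, and a density bounded above and below on a regular support. In their least favourable laws, $\eta$ is $1/2$ plus small smooth bumps. Placed in a $d$-dimensional subspace of $L^2(\mathcal T)$, these laws satisfy (A1)--(A4) for suitable $L$ and $r_0$. Hence, in this range, Corollary~\ref{co1} is minimax optimal, without a logarithmic factor, whenever $\delta\lesssim n^{-\beta/(2\beta+d)}$. For $\beta=\nu=2$, this requires $J\gtrsim n^{5/(d+4)}$.

\begin{rem}\label{rem_noisy}
Suppose that the new curve is also seen only through a reconstruction satisfying (A5), and that $(h,\kp)$ is admissible with $2\delta$ in place of $\delta$. Then \eqref{eq_th1} holds with the additional term $C\{\delta/\min(h,\rho)\}^p$; see Appendix~\ref{ap_th1}.
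\end{rem}

The same tools give an explicit bound in the isometric, small-penalty setting of \citet{Tan2025}.

\begin{theo}\label{th2}
Assume (A1)--(A6) with $M=2$ and $q=d$, and let $(h,\kp)$ be admissible. Suppose that $\mu:\cS\to\bR^d$ has $2$-smooth coordinates, that $|\mu(x)-\mu(x')|=d_\cM(x,x')$, and that $\mu(X)$ has a density bounded by $L$. For deterministic $\xi,\epsilon_g\ge0$ and $1\le k\le n$, with $r=(k/n)^{1/d}$,
\begin{align*}
\cE(\hat H)\le{}&C\Big(r+\frac1{\sqrt k}+\frac{\xi+\epsilon_g+h^2+\delta}{r}\Big)^{1+\gamma}\\
&+P\Big\{\max_{i,j}|\hat d_{ij}-d_\cM(X_i,X_j)|>\epsilon_g\Big\}+C(e^{-cnh^d}+e^{-c\kp}).
\end{align*}
\end{theo}

With $k\asymp n^{2/(d+2)}$, the leading term is of order $n^{-(1+\gamma)/(d+2)}$ as soon as $\xi+\epsilon_g+h^2+\delta\lesssim n^{-2/(d+2)}$. The last theorem shows that the difference between this rate and \eqref{eq_main} is real, and that the term $1/\kappa$ in \eqref{eq_th1} is needed. Its constants, including $c_0$, may depend on the example.

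\begin{theo}\label{th3}
Assume (A6), let $q=d$, and let $(h,\kp)$ be admissible. There are $c,\xi_0,n_0>0$ such that the following statements hold for all $n\ge n_0$ and $1\le k\le n$.
\begin{enumerate}
\item[(a)] In Example~\ref{exa1} with $\xi=0$, we have $\cE(\hat H)\ge cn^{-2/(d+2)}$.
\item[(b)] In Example~\ref{exa2} with any deterministic $\xi\ge\xi_0$, we have $\cE(\hat H)\ge c\xi^{-2}$.
\end{enumerate}
\end{theo}

In Example~\ref{exa1}, Corollary~\ref{co1} gives $O(n^{-4/(d+4)})$ for the local linear interpolator. By (a), supervision therefore improves the rate by a power of $n$ on one fixed distribution. In Example~\ref{exa2}, we have $\omega=1$ and $\Delta\le2$. With $h$ and $\kp$ as in Corollary~\ref{co1}, it follows that
\[
c\,\xi^{-2}\le\cE(\hat H)\le C\big(n^{-2\beta/(2\beta+1)}+\xi^{-2}\big),\qquad\xi\ge\xi_0 .
\]
In this range, $\xi\gtrsim n^{\beta/(2\beta+1)}$ is necessary and sufficient for the rate \eqref{eq_main}. Finally, the predictions are unchanged if the curves, $h$ and $\sqrt\xi$ are multiplied by a common factor. Thus, for every fixed $\xi>0$, FSML is inconsistent on a rescaled copy of Example~\ref{exa2}.

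\section{Discussion}\label{sc_dis}
Under a large penalty, FSML agrees with a local polynomial plug-in classifier except where two estimated class probabilities nearly tie. Its accuracy then rests on the local dimension of the manifold, and a faithful global unfolding is unnecessary. This is in line with two findings of \citet{Tan2025}: the choice of the multivariate classifier mattered little, and in several models the error levelled off as $\xi$ grew.

Some questions remain open. Theorem~\ref{th3} does not cover positive penalties tending to zero, and its part (b) is proved only for $d=\gamma=1$. We do not claim that the dependence on $J$ obtained by smoothing each curve separately is optimal. The parameters $\xi$ and $k$ may be cross-validated within the ranges of Theorem~\ref{th1}, but we have not analyzed a data-driven bandwidth.

\appendix
\section{Proof of Proposition~\ref{prop1}}
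The following lemma serves both penalty regimes.

\begin{lem}\label{lem_mds}
Let $u_1,\ldots,u_n\in\bR^r$, $r\le q$, satisfy $\sum_iu_i=0$ and $n^{-1}\sum_iu_iu_i^\top\succeq\sigma^2I$ with $\sigma>0$. Suppose that $D_{ij}^2=|u_i-u_j|^2+G_{ij}$ with $|G_{ij}|\le g\le\sigma^2$. Then the first $r$ coordinates of $Z_i$ equal $Tu_i+\zeta_i$, where
\[
\|T^\top T-I\|\le g/\sigma^2,\qquad|\zeta_i|\le\sqrt2\,g/\sigma .
\]
For $r<l\le q$ with $\lambda_l>0$, we have $Z_{il}^2\le\min\{\lambda_l,\ ng^2(1+|u_i|/\sigma)^2/\lambda_l\}$.
\end{lem}

\begin{proof}
Let $\mathbb U$ have rows $u_i^\top$. Then $B=\mathbb U\mathbb U^\top+F$ with $F=-QGQ/2$. We have $\|F\|\le ng/2$. For a coordinate vector $e_i$, we have $|Fe_i|\le g\sqrt n$, because $Qe_i$ has $\ell_1$ norm at most $2$. Weyl's inequality gives $\lambda_r\ge n\sigma^2/2$ and $|\lambda_l|\le ng/2\le n\sigma^2/2$ for $l>r$.

Put $V=(v_1,\ldots,v_r)$ and $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_r)$. The first $r$ coordinates of $Z_i$ are $\Lambda^{-1/2}V^\top Be_i=Tu_i+\zeta_i$, where
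\begin{align}\label{eq_Tz}
T=\Lambda^{-1/2}V^\top\mathbb U,\qquad\zeta_i=\Lambda^{-1/2}V^\top Fe_i .
\end{align}
The bound on $\zeta_i$ follows. The matrix $TT^\top-I=-\Lambda^{-1/2}V^\top FV\Lambda^{-1/2}$ has norm at most $g/\sigma^2$. As $T$ is square, so does $T^\top T-I$.

For $l>r$, multiplying $Bv_l=\lambda_lv_l$ by $\mathbb U^\top$ gives
$(\mathbb U^\top\mathbb U-\lambda_lI)\mathbb U^\top v_l=-\mathbb U^\top Fv_l$.
Each singular value $t$ of $\mathbb U$ has $t^2\ge n\sigma^2\ge2\lambda_l$, so $t/(t^2-\lambda_l)\le2/(\sigma\sqrt n)$. Hence $|\mathbb U^\top v_l|\le g\sqrt n/\sigma$, and
\[
|\lambda_lv_{li}|=|u_i^\top\mathbb U^\top v_l+e_i^\top Fv_l|\le g\sqrt n\,(1+|u_i|/\sigma).
\]
Together with $|v_{li}|\le1$, this bounds $Z_{il}^2=\lambda_lv_{li}^2$ as stated.
\end{proof}

To prove the proposition, let $e_y$ denote the coordinate vectors of $\bR^M$, and put $u_i=\sqrt{\xi/2}\,(e_{Y_i}-n^{-1}\sum_je_{Y_j})$. These points lie in $\mathbf 1^\perp\cong\bR^{M-1}$ and satisfy $|u_i|\le\sqrt\xi$ and $|u_i-u_j|^2=\xi\one\{Y_i\ne Y_j\}$. For a unit vector $\theta\perp\mathbf 1$,
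\[
\frac1n\sum_i(\theta^\top u_i)^2\ge\frac{\pi\xi}2\min_{t\in\bR}\sum_y(\theta_y-t)^2=\frac{\pi\xi}2 .
\]
By \eqref{eq_id}, Lemma~\ref{lem_mds} applies with $r=M-1$, $\sigma^2=\pi\xi/2$ and $g=2\Delta^2$. It gives
\[
\|T^\top T-I\|\le C_\pi\Delta^2/\xi,\qquad|\zeta_i|\le C_\pi\Delta^2/\sqrt\xi,\qquad\sum_{l=M}^qZ_{il}^2\le C_\pi\omega\Delta^2 .
\]
Write $a=\sum_i\alpha_iZ_i$ with convex weights supported on class $y$, and put $\hat\eta=(\hat\eta_y)_y$. The vector $\sum_i(w_i-\alpha_i)u_i=\sqrt{\xi/2}\,(\hat\eta-e_y)$ has norm at most $2A\sqrt\xi$, and $\sum_i|w_i-\alpha_i|\le2A$. Expanding $|z-a|^2=|\sum_i(w_i-\alpha_i)Z_i|^2$ and using the three bounds yields
\[
\Big|\,|z-a|^2-\frac\xi2|\hat\eta-e_y|^2\Big|\le C_\pi A^2\omega\Delta^2 .
\]
Since $|\hat\eta-e_y|^2=|\hat\eta|^2+1-2\hat\eta_y$, subtracting the same expansion for $a'$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop2}}
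Fix $x\in\cS$. Write $E=E_x$, $N=N_x$, $\Pi=I-EE^*$, and
\[
U_i=E^*(X_i-x),\quad R_i=\|X_i-x\|,\quad\hat R_i=\|\hat X_i-x\|,\quad\varepsilon_i=\|\hat X_i-X_i\|.
\]
By (A2), $P(R_i\le r)\le Cr^d$ for all $r>0$. By (A1), $\|N(u)\|\le C|u|^2$ and $\|DN(u)\|\le C|u|$. We use a small constant $\tau\in(0,1/4]$, and $c_0$ is chosen after $\tau$.

\medskip\noindent\emph{Step 1: contamination.} For $r>0$ with $r\ge\delta$ and $0\le a\le m$, we claim that
\begin{align}\label{eq_cont}
\bE(\varepsilon_i^a\one\{\hat R_i\le r\})\le Cr^d\delta^a ,
\end{align}
with $0^0=1$. The event $\{R_i\le2r\}$ contributes at most $Cr^d\delta^a$ by (A5). On $\{\hat R_i\le r,R_i>2r\}$, we have $\varepsilon_i\ge R_i/2$, so $\varepsilon_i^a\le\varepsilon_i^p(R_i/2)^{a-p}$. As $p-a>d$, summing over dyadic ranges of $R_i$ bounds this contribution by $C\delta^pr^{d+a-p}\le Cr^d\delta^a$.

\medskip\noindent\emph{Step 2: local designs.} Let $r>0$ satisfy $2\delta/\tau\le r\le r_0/2$, and put $\mathcal I(r)=\{i:R_i\le r/4,\ \varepsilon_i\le\tau r\}$. Every $i\in\mathcal I(r)$ has $\hat R_i\le r/2$. By (A2) and Markov's inequality, the measure $r^{-d}P\{i\in\mathcal I(r),\,U_i/r\in\cdot\}$ on the unit ball has density at most $L$ and mass at least $4^{-d}/(2L)$. A nonzero polynomial vanishes only on a null set. By compactness, the volume of $\{|u|\le1:|\theta^\top b(u)|\le t\}$ therefore tends to zero with $t$, uniformly over unit vectors $\theta$. So the integral of $bb^\top$ under this measure is bounded below by a positive multiple of $I$.

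Apply Bernstein's inequality to each matrix entry, and to the count using \eqref{eq_cont} with $a=0$. With probability at least $1-Ce^{-cnr^d}$,
\begin{align}\label{eq_design}
\#\{i:\hat R_i\le r\}\le C_1nr^d,\qquad\sum_{i\in\mathcal I(r)}b(U_i/r)b(U_i/r)^\top\succeq c_1nr^dI ,
\end{align}
where $c_1$ and $C_1$ do not depend on $\tau$. In particular, $\#\mathcal I(r)\ge c_1nr^d$. We require \eqref{eq_design} at the three radii $h$, $r_-=C_1^{-1/d}\rho$ and $r_+=c_1^{-1/d}\rho$.

\medskip\noindent\emph{Step 3: the tangent space.} By \eqref{eq_design}, the $\kp$ neighbours of $x$ include every $i$ with $\hat R_i\le r_-$, and all of them have $\hat R_i\le r_+$. For a unit vector $\theta\in\bR^d$ and any $t\in\bR$, \eqref{eq_design} gives
$\sum_{i\in\mathcal I(r_-)}(\theta^\top U_i-t)^2\ge c_1nr_-^{d+2}$.
Replacing $U_i$ by $E^*(\hat X_i-x)$ changes the square root of this sum by at most $\tau(C_1nr_-^{d+2})^{1/2}$. For small $\tau$, it follows that $E^*\hat\Gamma E\succeq c_2\rho^2I$ with $c_2>0$. Hence the $d$th eigenvalue of $\hat\Gamma$ is at least $c_2\rho^2$.

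On $\{\hat R_i\le r_+\}$, we have $\|\Pi(\hat X_i-x)\|\le Cr_+^2+\varepsilon_i$. This follows from (A1) if $\varepsilon_i\le r_+$, and is trivial otherwise. By \eqref{eq_cont}, the variables $r_+^{-2}\|\Pi(\hat X_i-x)\|^2\one\{\hat R_i\le r_+\}\in[0,1]$ have mean at most $C\rho^d(\rho^2+\delta^2/\rho^2)\le Cc_0^2\rho^d$. For small $c_0$, Bernstein's inequality gives, with probability at least $1-e^{-c\kp}$,
\begin{align}\label{eq_normal}
\kp^{-1}\sum_{i:\hat R_i\le r_+}\|\Pi(\hat X_i-x)\|^2\le c_2\rho^2/2 .
\end{align}
Let $\Omega_x$ be the event that \eqref{eq_normal} and the three instances of \eqref{eq_design} hold. It has the stated probability. On $\Omega_x$,
\[
c_2\rho^2\|\Pi\Phi\|^2\le{\rm tr}(\Pi\hat\Gamma\Pi)\le c_2\rho^2/2 ,
\]
so the singular values of $W=\Phi^*E$ lie in $[1/2,1]$. No finer accuracy is needed. From now on we work on $\Omega_x$.

\medskip\noindent\emph{Step 4: the weights.} For $i\in\mathcal I(h)$, we have $K_i\ge1/L$ and $|\chi_i-WU_i|/h\le C(h+\tau)$. Also, $b(Wu)=A_Wb(u)$ for a matrix with $\|A_W^{-1}\|\le C$. By \eqref{eq_design}, the matrix with rows $b(\chi_i/h)^\top$, $i\in\mathcal I(h)$, has smallest singular value at least $\{c-C(h+\tau)\}(nh^d)^{1/2}$, with $c$ and $C$ free of $\tau$. For small $\tau$ and $c_0$, the matrix in \eqref{eq_w} is thus at least $cnh^dI$, and
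\begin{align}\label{eq_wb}
|w_i(x)|\le C(nh^d)^{-1}\one\{\hat R_i\le h\}.
\end{align}
With \eqref{eq_design}, this bounds $\sum_i|w_i|$ and $\sum_iw_i^2$. By \eqref{eq_w}, $\sum_iw_i\mathsf P(\chi_i)=\mathsf P(0)$ for every polynomial $\mathsf P$ of degree at most $\ell$. In particular, $\sum_iw_i=1$.

\medskip\noindent\emph{Step 5: the bias.} Put $\Theta(u)=Wu+\Phi^*N(u)$, so that $\Theta(U_i)=\Phi^*(X_i-x)$ when $R_i\le r_0$. On a ball of constant radius, $\|D\Theta-W\|\le1/4$. By the inverse function theorem, $\Theta$ has an inverse on a ball of constant radius around $0$, whose H\"older norm of order $\bar\beta$ is at most $C$. Let $g\in\Sigma(s)$ represent $f$ at $x$, and let $\mathsf P$ be the Taylor polynomial of $g\circ\Theta^{-1}$ at $0$ of degree $\lceil s\rceil-1\le\ell$. Its coefficients are bounded by $C$, $\mathsf P(0)=f(x)$, and $|g(u)-\mathsf P\{\Theta(u)\}|\le C|u|^s$ for $|u|\le2h$.

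Whenever $\hat R_i\le h$, we have
\[
|f(X_i)-\mathsf P(\chi_i)|\le C(h^s+\varepsilon_i).
\]
If $\varepsilon_i\le h$, this holds because $R_i\le2h$ and $|\chi_i-\Theta(U_i)|\le\varepsilon_i$. If $\varepsilon_i>h$, then $R_i\le2\varepsilon_i$ and $|\chi_i|\le\varepsilon_i$, so both $f(X_i)$ and $\mathsf P(\chi_i)$ are within $C\varepsilon_i$ of $f(x)$. Polynomial reproduction and \eqref{eq_wb} now give
\[
\Big|\sum_iw_if(X_i)-f(x)\Big|\le Ch^s+\frac C{nh^d}\sum_i\varepsilon_i\one\{\hat R_i\le h\}.
\]
By Rosenthal's inequality and \eqref{eq_cont}, the last sum has $m$th moment at most $C\{(nh^d\delta)^m+nh^d\delta^m\}\le C(nh^d\delta)^m$.\qed

\section{Proofs of Theorem~\ref{th1}, Corollary~\ref{co1} and Remark~\ref{rem_noisy}}\label{ap_th1}
Let ${\rm reg}(x)=\max_y\eta_y(x)-\eta_{\hat H(x)}(x)$, so that $\cE(\hat H)=\int\bE\,{\rm reg}(x)\,dP_X(x)$. The next lemma is the argument of \citet[Lemma~3.1]{Audibert2007} with polynomial tails.

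\begin{lem}\label{lem_peel}
Let $\epsilon>0$. Suppose that for each $x\in\cS$ there is an event $\mathcal G_x$ with $P\{{\rm reg}(x)\ge t,\ \mathcal G_x\}\le C(\epsilon/t)^m$ for all $t>0$. Then, under (A4), $\cE(\hat H)\le C\epsilon^{1+\gamma}+\sup_xP(\mathcal G_x^c)$.
\end{lem}

\begin{proof}
The regret is at most $1$, and is either zero or at least ${\rm gap}(x)$. Integrating the tail bound gives $\bE\{{\rm reg}(x)\one_{\mathcal G_x}\}\le C\min\{\epsilon,\epsilon^m{\rm gap}(x)^{1-m}\}$. By (A4), the set $\{{\rm gap}\le\epsilon\}$ contributes at most $C\epsilon^{1+\gamma}$ to the integral over $x$. For $j\ge0$, the set $\{2^j\epsilon<{\rm gap}\le2^{j+1}\epsilon\}$ contributes at most $C\epsilon^{1+\gamma}2^{j(1-m+\gamma)}=C\epsilon^{1+\gamma}2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We may assume that $\kappa$ exceeds a large constant, as the bound is otherwise trivial. Put $\pi=1/(2L)$. Let $\mathcal G_x$ be the event that $\Omega_x$ holds and each class has at least $\pi n$ members. By (A3) and Hoeffding's inequality, $P(\mathcal G_x^c)\le C(e^{-cnh^d}+e^{-c\kp})$. On $\mathcal G_x$, Proposition~\ref{prop1} applies to $z=\hat\mu(x)$ with $A\le C$.

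Let $y=\hat H(x)$ and $y'\ne y$. For each of the three rules, there are $a\in\mathcal C_y$ and $a'\in\mathcal C_{y'}$ with $|z-a|\le|z-a'|$.
\begin{itemize}
\item For the $k$-NN rule, let $a$ be a neighbour with label $y$. Class $y'$ has at least $k$ members, of which at most $k-1$ are neighbours. Let $a'$ be one of the others.
\item For the nearest centroid rule, take the two centroids.
\item For the support vector machine, the two hulls are disjoint. Indeed, a common point, used as $z=a=a'$ in Proposition~\ref{prop1} with weights on one class, would give $\xi\le C\omega\Delta^2$. The maximal margin hyperplane is then the perpendicular bisector of a closest pair of points of the hulls \citep{Bennett2000}. Take this pair.
\end{itemize}
Proposition~\ref{prop1} gives $\hat\eta_{y'}-\hat\eta_y\le C/\kappa$ for every $y'$. Therefore, on $\mathcal G_x$ and simultaneously for all permitted $\xi$ and $k$,
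\begin{align}\label{eq_reg}
{\rm reg}(x)\le2\max_{y'}|\hat\eta_{y'}-\eta_{y'}(x)|+C/\kappa .
\end{align}

Given $(X_i,\hat X_i)_{i\le n}$, the weights are fixed, and by (A5) the labels are independent with class probabilities $\eta_{y'}(X_i)$. On $\Omega_x$, Hoeffding's inequality bounds the conditional $m$th absolute moment of $\sum_iw_i[\one\{Y_i=y'\}-\eta_{y'}(X_i)]$ by $C(nh^d)^{-m/2}$. Combining this with Proposition~\ref{prop2} for $f=\eta_{y'}$ gives
\begin{align}\label{eq_mom}
\bE\{{\rm reg}(x)^m\one_{\mathcal G_x}\}\le C\epsilon^m,\qquad\epsilon=h^\beta+(nh^d)^{-1/2}+\delta+1/\kappa .
\end{align}
Now apply Markov's inequality and Lemma~\ref{lem_peel}, and use $e^{-cnh^d}\le C(nh^d)^{-(1+\gamma)/2}$.
\end{proof}

Corollary~\ref{co1} follows by substitution, since $(\delta/c_0)^\beta\le C\delta$. If $\xi\ge qn\Delta^2$, then $\omega\le q\sqrt n$ allows $\kappa=\sqrt n$.

For Remark~\ref{rem_noisy}, condition on the new curve $x$ and its reconstruction $x+v$. The weights at $x+v$ equal the weights at $x$ computed from the curves $\hat X_i-v$, which satisfy (A5) with $\delta+\|v\|$. If $\|v\|\le c_0\min(h,\rho)/2$, the tuning stays admissible, and \eqref{eq_mom} holds with $\epsilon+\|v\|$ in place of $\epsilon$. Given $x$, we have $\bE\|v\|^m\le\delta^m$, and the restriction on $v$ fails with probability at most $C\{\delta/\min(h,\rho)\}^p$. Add the restriction to $\mathcal G_x$ and apply Lemma~\ref{lem_peel}.

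\section{Proof of Theorem~\ref{th2}}
Let $\epsilon=r+k^{-1/2}+(\xi+\epsilon_g+h^2+\delta)/r$. We may assume that $\epsilon$ is below a small constant, and then so are $r$ and $\xi+\epsilon_g$. The vector $\mu(X)$ is bounded and has a bounded density, so its covariance is at least $2\sigma^2I$ for a constant $\sigma>0$. The sample covariance is at least $\sigma^2I$ with probability at least $1-Ce^{-cn}$. Let $\mathcal G_x$ be the intersection of this event, $\Omega_x$, and $\{\max_{i,j}|\hat d_{ij}-d_\cM(X_i,X_j)|\le\epsilon_g\}$.

On $\mathcal G_x$, \eqref{eq_id} shows that Lemma~\ref{lem_mds} applies to the centred points $\mu(X_i)$ with $g=C(\xi+\epsilon_g)$. Writing $d_i=d_\cM(X_i,x)$, we obtain
\[
\max_i\big|\,|Z_i-\hat\mu(x)|-d_i\big|\le a:=C(\xi+\epsilon_g)+\Big|\sum_jw_j\mu(X_j)-\mu(x)\Big| .
\]
Proposition~\ref{prop2} with $s=2$ gives $P(a>tr,\ \mathcal G_x)\le C(\epsilon/t)^m$. Let $R$ be the $k$th smallest $d_i$. The neighbours used by $\hat H$ and the $k$ indices with smallest $d_i$ can differ only at indices with $|d_i-R|\le2a$.

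Fix $t\in[\epsilon,1]$, so that $kt^2\ge1$. With probability at least $1-Ce^{-ckt^2}$, the following three statements hold.
\begin{enumerate}
\item[(i)] $R\le C_2r$. This follows from (A2), the Lipschitz property of $\mu$, and Chernoff's bound.
\item[(ii)] The mean label of the $k$ indices with smallest $d_i$ is within $Cr+t$ of $\eta(x)$. This follows from (i), $|\eta(X_i)-\eta(x)|\le Cd_i$, and Hoeffding's inequality given the $X_i$.
\item[(iii)] Each of the $O(1/t)$ consecutive intervals of length $tr$ covering $[0,(C_2+2)r]$ contains at most $Ckt$ of the $d_i$. Each interval has probability at most $Ctr^d$, so this fails with probability at most $Ct^{-1}e^{-kt}\le Ckte^{-kt}\le Ce^{-kt^2/2}$.
\end{enumerate}
If also $a\le tr$, the two neighbour sets differ in at most $Ckt$ indices. The vote of $\hat H$ is then within $Ct$ of $\eta(x)$, and so ${\rm reg}(x)\le Ct$. Hence $P\{{\rm reg}(x)>Ct,\ \mathcal G_x\}\le C(\epsilon/t)^m$. This inequality is trivial for $t\notin[\epsilon,1]$, and Lemma~\ref{lem_peel} completes the proof.\qed

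\section{Proof of Theorem~\ref{th3}}
In both examples, on $\Omega_t$, the coordinates $\chi_i$ are an invertible linear image of $X_i-t$. The weights at $t$ therefore reproduce affine functions exactly.

\subsection{Part (a)}
For $\xi=0$, MDS returns the sample up to a rigid motion. On $\Omega_t$, $\hat H(t)$ is thus the ordinary $k$-NN rule, and we quantify the familiar first-order bias of local averaging. Put $t_*=\max\{k^{-1/2},(k/n)^{1/d}\}\ge n^{-1/(d+2)}$. Fix $t$ with $0<t_1\le c_3t_*$ and $|t_j|\le1/2$ for $j\ge2$, where $c_3$ is a small constant. Let $R$ be the distance from $t$ to its $(k+1)$th neighbour, with $R=\infty$ if $k=n$. Given $R$, the number of neighbours with label $1$ is binomial with parameters $k$ and $1/2+\psi(R)/4$. Here $\psi(R)$ is the mean of the first coordinate of $X$ conditional on $|X-t|<R$.

Slice the intersection of this ball with the cube into chords parallel to the first axis. Each chord has midpoint at most $t_1$, and the density is nonincreasing along it. Hence $\psi(R)\le t_1$.

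Next, put $R'=\min(R,1)$. We claim that $\psi(R)\le0$ if $R'\ge C_3t_1$ for a large constant $C_3$. For a chord of the ball with half-length $\varrho$, put $l=\min\{(\varrho-t_1)_+,1\}$. Within the cube, its negative part has length $l$ and its right endpoint is at most $l+2t_1$. Its contribution to the unnormalized mean is at most
\[
\{(l+2t_1)^2-3l^2\}/2\le(8t_1^2-l^2)/2 .
\]
Chords within transverse distance $R'/2$ of $t$ have $l\ge R'/2$. They make up at least a constant fraction of the transverse volume of all chords that meet the cube. This proves the claim.

If $t_*=k^{-1/2}$, the success probability is at most $1/2+c_3k^{-1/2}$. Comparing with the binomial law of parameters $k$ and $1/2$ by Pinsker's inequality shows that the vote is $0$ with probability at least $1/4$. If $t_*=(k/n)^{1/d}$, Markov's inequality gives $R'\ge ct_*\ge C_3t_1$ with probability at least $1/2$. By the claim, the vote is again $0$ with probability at least $1/4$. In both cases, $P\{\hat H(t)\ne H^*(t)\}\ge1/4-1/200$. Integrating $2\eta(t)-1=t_1/2$ over these $t$ gives $\cE(\hat H)\ge ct_*^2$.\qed

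\subsection{Part (b)}
\emph{Step 1: a second-order expansion of the embedding.} Denote the sample points by $t_1,\ldots,t_n$. Put $s=\sqrt\xi$, $y_i=2Y_i-1$ and $u_i=s(y_i-\bar y)/2$. Let $\vartheta$ be the largest deviation of the sample mean of $t_i^ay_i^b$ from its expectation, over $a\in\{0,1,2\}$ and $b\in\{0,1\}$. We work on the event that $\vartheta$ is below a small constant, whose probability tends to one. Then Lemma~\ref{lem_mds} applies with $r=1$, $g=8$ and $\sigma^2=\xi/8$, provided that $\xi_0$ is large. Choose the sign of $v_1$ so that $T>0$. We have
\[
T=1+O(1/\xi),\qquad Z_i=u_i+O(1/s),\qquad\lambda_1=\frac{n\xi}4\{1+O(\vartheta+1/\xi)\}.
\]
All remainders are uniform in $i$, $n$ and $\xi\ge\xi_0$. By \eqref{eq_id},
\[
G_{ij}=(t_i-t_j)^2(3-y_iy_j)/2+O(1/s).
\]
Since $\bE y_j=\bE t_j=\bE t_j^2y_j=0$, $\bE t_jy_j=c_*$ and $\bE t_j^2=1/3$, it follows that
\[
\sum_jG_{ij}u_j=-\frac{ns}4\big\{6c_*t_i+y_i(t_i^2+1/3)+O(\vartheta+1/s)\big\}.
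\]
Regard $Z$ and $u$ as vectors in $\bR^n$. By \eqref{eq_Tz}, $\zeta_i=(FZ)_i/\lambda_1$. Moreover, $(FZ)_i=(Fu)_i+O(n/s)$ and $Fu=-QGu/2$. Hence, for a number $z_0$ not depending on $i$,
\begin{align}\label{eq_exp}
sZ_i=z_0+\tfrac12(T\xi+t_i^2+1/3)\,y_i+3c_*t_i+O(\vartheta+1/s).
\end{align}

\medskip\noindent\emph{Step 2: monotonicity.} Since $Z_i=u_i+O(1/s)$, every point of class $0$ lies to the left of every point of class $1$. The number of class $1$ neighbours of a query $z$ is then nondecreasing in $z$. Otherwise, for some $z<z'$, a class $1$ point $a_1$ would leave the neighbour set and a class $0$ point $a_0<a_1$ would enter it. That would force $z\ge(a_0+a_1)/2\ge z'$. Consequently, $\hat\mu(t)<\hat\mu(-t)$ implies $\hat H(t)\le\hat H(-t)$, for every $k$.

\medskip\noindent\emph{Step 3: pairs in the wrong order.} Let $\mathcal J$ be the interval adjacent to $-1/2$ on which $0<\eta(t)-1/2\le c_*/(4\xi)$. Its length is of order $1/\xi$. For large $\xi_0$ and small $c_0$, every $t\in\mathcal J$ has $t\le-1/3$, and $\eta$ is affine within distance $h$ of $t$ and of $-t$. Fix $t\in\mathcal J$. On $\Omega_t\cap\Omega_{-t}$,
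\[
\sum_i\{w_i(t)-w_i(-t)\}y_i=4\{\eta(t)-1/2\}+\Xi,
\]
where $\Xi=\sum_i\{w_i(t)-w_i(-t)\}\{y_i-\bE(y_i\mid t_i)\}$. Put $A_t=(T\xi+t^2+1/3)/2\in(0,\xi]$. The weights at $\pm t$ vanish unless $|t_i^2-t^2|\le2h$, so \eqref{eq_exp} gives
\[
s\{\hat\mu(t)-\hat\mu(-t)\}=A_t\big[4\{\eta(t)-1/2\}+\Xi\big]+6c_*t+O(h+\vartheta+1/s).
\]
If $\Xi\le0$, the right side is at most $c_*-2c_*+O(h+\vartheta+1/s)<0$. By Step~2, $\hat H(t)\le\hat H(-t)$. But $H^*(t)=1$ and $H^*(-t)=0$, so $\hat H$ differs from $H^*$ at one of the two points.

Given the design, $\Xi$ is a weighted sum of independent centred variables bounded by $2$ with variance at least $3/4$. Hence, conditionally, $\bE\Xi^4\le9(\bE\Xi^2)^2$. H\"older's inequality gives $\bE|\Xi|\ge(\bE\Xi^2)^{1/2}/3$. The negative part of $\Xi$ has mean $\bE|\Xi|/2$, so the Cauchy--Schwarz inequality gives $P(\Xi\le0)\ge1/36$. After accounting for $\Omega_t^c$, $\Omega_{-t}^c$ and the event that $\vartheta$ is not small, we obtain for $n\ge n_0$ that
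\[
P\{\hat H(t)\ne H^*(t)\}+P\{\hat H(-t)\ne H^*(-t)\}\ge1/72 .
\]
Therefore $\cE(\hat H)\ge\frac1{144}\int_{\mathcal J}\{2\eta(t)-1\}\,dt\ge c\xi^{-2}$.\qed

\end{document}
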